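# Branched transport as the long-range limit of optimal active drop transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** What is the least viscous dissipation with which an active fluid can be carried from one configuration to another? We study this question for three-dimensional drops on a dry no-slip plane, in lubrication theory, with unrestricted activity and a fixed bound on the slope of the free surface. We first show that any two compactly supported shapes of equal volume, with slopes strictly below the bound, are joined by an optimal protocol of finite cost. Our main result identifies this cost when the volume $V$ is small compared with the cube of the transport distance. After division by $V^{1/3}$, it converges to a constant multiple of a branched transport cost. In the limit, fluid moves only in point-like drops, and a drop carrying a fraction $m$ of the fluid at velocity $v$ dissipates at the rate $m^{1/3}|v|^2$. Optimal protocols converge, along subsequences, to optimal branched ones. This derives the "gather-move-spread" strategy in the long-range limit without any ansatz for the shape, and gives an exact threshold beyond which two equal drops should merge.

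**Significance.** Classical optimal transport charges each parcel of mass separately. Viscous drops do not behave this way, because fluid moves more cheaply where it is thick. Starting from the lubrication model with bounded slopes and unrestricted control, we show that transport over long distances obeys an economy of scale like that in models of river and vascular networks.

---

Internal stresses allow an active fluid to move itself, and patterning those stresses allows it to be steered. Shankar, Raju and Mahadevan (1) asked how to steer an active drop with the least viscous dissipation. For a planar drop restricted to parabolic profiles, they solved the problem exactly and found that the drop can profit from contracting, translating and then expanding. They treated the continuum equation numerically. They also observed that dissipation defines a transport metric different from the Wasserstein metric (2), and left its mathematical properties open.

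Two obstacles stand in the way. First, the theory of transport distances with nonlinear mobility requires a concave mobility (3). A no-slip film of height $h$ has mobility $h^3$, so the problem is not convex. Fu, Ji, Pazner and Li (4) note this in their numerical study of drops on a two-dimensional substrate. Second, a moving wedge of fluid dissipates infinite energy on a no-slip wall (5). Knüpfer, Roodenburg and Velázquez (6) recently proved that, on a one-dimensional substrate, a compactly supported drop with bounded slope and finite dissipation cannot change its support, however it is driven.

Here we show that the metric is finite on a two-dimensional substrate, and we determine its long-range limit. That limit belongs to the theory of branched transport (7–9). It is the dynamic model of Brasco, Buttazzo and Santambrogio (10) with mass exponent $1/3$ and with the speed squared. Branched transport has previously been obtained as a limit of purpose-built phase-field energies (11) and of the Ginzburg–Landau energy (12). To our knowledge, it has not been derived from the dissipation of moving drops. Complete proofs are given in the Supporting Information (SI).

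## Mathematical model for drop transport on a plane

### Lubrication dynamics and dissipation

On the substrate $x\in\mathbb R^2$, the model of refs. 1 and 4, without evaporation or disjoining pressure, is

$$\partial_th+\nabla\cdot q=0,\qquad q=\frac{h^3}{3\eta}\nabla\sigma,\qquad \sigma=\zeta h+\gamma\Delta h. \tag{1}$$

Here $\eta$ is the viscosity, $\gamma$ is the surface tension, and the activity $\zeta(t,x)$ is the control. The energy dissipated in time $T$ is

$$\mathcal W=3\eta\int_0^T\!\!\int\frac{|q|^2}{h^3}\,dx\,dt. \tag{2}$$

Lubrication theory presumes small slopes, so we impose $|\nabla h|\le\theta$. Some such constraint is needed, since Theorem 1 implies that the least cost tends to zero as $\theta\to\infty$. Dividing time by $T$ and height by $\theta$ gives

$$\mathcal W=\frac{3\eta}{\theta T}\,\mathcal L^2,\qquad \mathcal L^2=\int_0^1\!\!\int\frac{|q|^2}{h^3}\,dx\,dt. \tag{3}$$

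Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$.

### The transport problem

A *drop* is a nonnegative, integrable, Lipschitz function on $\mathbb R^2$. Its support need not be connected. Its *slope* is its Lipschitz constant and its *volume* is its integral.

A *protocol* is a distributional solution of $\partial_th+\nabla\cdot q=0$ with $h\in C([0,1];L^1)$ and $q\in L^1\cap L^2$, in which the $h(t)$ are drops of uniformly bounded slope. We call $\mathcal L$ its *length*. A protocol is *admissible* if its slope is at most 1, and *confined* if it vanishes outside a bounded set. Let $d(f,g)$ be the infimum of $\mathcal L$ over admissible protocols from $f$ to $g$. Let $d_c(f,g)\ge d(f,g)$ be the infimum over those that are also confined.

This is the control problem for Eq. 1 with unrestricted activity. Every finite-volume solution of Eq. 1 that obeys the slope bound and has finite dissipation gives an admissible protocol. Conversely, every confined admissible protocol is a uniform limit of smooth solutions of Eq. 1, with smooth activity and a vanishing precursor film, whose dissipation is no greater in the limit (SI, S7).

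## Optimal protocols

### Finite cost on a dry substrate

**Theorem 1.** *Let $f,g$ be drops of volume $V$ and slope at most $s<1$, supported in a common disc of radius $R$. Then*

$$d(f,g)\le d_c(f,g)\le C_s\,R\,V^{1/6},$$

*where $C_s$ depends only on $s$. The infimum defining $d(f,g)$ is attained.*

The drop moves by laying its own precursor film. Suppose a unit cone can be displaced by its radius at length $\Lambda$. By scaling, a cone of volume $m$ then covers a distance $X$ at a length of order $\Lambda m^{1/6}X$. Repeated splitting therefore spreads a small volume $\alpha$ into a film at length $C\alpha^{1/6}\Lambda$. The unit cone can slide over that film at a finite length $C(\alpha)$. This suggests $\Lambda\le C\alpha^{1/6}\Lambda+C(\alpha)$, which bounds $\Lambda$ when $\alpha$ is small. The SI removes the apparent circularity by induction on the thickness of an auxiliary film.

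### The branched limit

A *path* is a weakly continuous family of probability measures $(\mu_t)_{0\le t\le1}$, together with a Borel velocity $v\in L^2(d\mu_t\,dt)$, such that $\partial_t\mu+\nabla\cdot(v\mu)=0$. Write $m_t(x)=\mu_t(\{x\})$ and define

$$\mathcal A(\mu,v)=\int_0^1\!\!\int\frac{|v_t|^2}{m_t^{2/3}}\,d\mu_t\,dt. \tag{4}$$

If $\mathcal A$ is finite, only atoms move, and

$$\mathcal A=\int_0^1\sum_x m_t(x)^{1/3}|v_t(x)|^2\,dt.$$

Let $\mathcal B(\mu_0,\mu_1)^2$ be the infimum of $\mathcal A$ over paths from $\mu_0$ to $\mu_1$.

The cone $\beta(x)=\frac3\pi(1-|x|)_+$ has unit volume and slope $3/\pi<1$. Define the universal constant

$$\kappa=\inf_{X\ne0}\frac{d_c\big(\beta,\beta(\cdot-X)\big)}{|X|}. \tag{5}$$

A *dilute sequence* for $\mu$ is a sequence of drops $f_n$ with volumes $\varepsilon_n\to0$, supports in a fixed bounded set and slopes at most a fixed $s<1$, such that $f_n/\varepsilon_n\to\mu$ weakly. Every compactly supported probability measure has one. By scaling, small volume at fixed distance is equivalent to long distance at fixed volume.

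**Theorem 2.** *We have $(\pi/3)^{1/3}\le\kappa<\infty$. Let $f_n,g_n$ be dilute sequences for $\mu_0,\mu_1$ with the same volumes $\varepsilon_n$. Then*

$$\lim_{n\to\infty}\frac{d(f_n,g_n)}{\varepsilon_n^{1/6}}=\lim_{n\to\infty}\frac{d_c(f_n,g_n)}{\varepsilon_n^{1/6}}=\kappa\,\mathcal B(\mu_0,\mu_1)<\infty. \tag{6}$$

*Moreover, let $(h_n,q_n)$ be admissible protocols from $f_n$ to $g_n$ of length $d(f_n,g_n)+o(\varepsilon_n^{1/6})$. Then a subsequence of $(h_n,q_n)/\varepsilon_n$ converges in distributions to $(\mu,v\mu)$, where $(\mu,v)$ minimizes $\mathcal A$ among paths from $\mu_0$ to $\mu_1$.*

In physical units, as the volume $V$ tends to zero,

$$\mathcal W_{\min}=\frac{3\kappa^2\eta\,V^{1/3}}{\theta^{4/3}\,T}\Big(\mathcal B(\mu_0,\mu_1)^2+o(1)\Big). \tag{7}$$

All details of drop shape and contact line motion enter through the single number $\kappa$. The delicate point is the lower bound with this exact constant. A drop might be helped by a negligible amount of fluid arriving from far away, and simply cutting that fluid off is singular for the mobility $h^3$. We absorb it in reservoirs of negligible total volume, sized according to the local traffic (Lemma 5).

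### Gathering and merging

**Corollary 3.** *(a) Let $\mu_0,\mu_1$ be supported in discs of radius $R$ whose centers are a distance $X\ge2R$ apart. Then $|\mathcal B(\mu_0,\mu_1)-X|\le CR$, and every minimizing path satisfies*

$$\int_0^1\max_x m_t(x)\,dt\ge1-CR/X,$$

*where $C$ is an absolute constant.*

*(b) Let $\mu_0=\frac12(\delta_{(0,a)}+\delta_{(0,-a)})$ and let $\mu_1$ be its translate by $(X,0)$, with $a,X>0$. Then*

$$\mathcal B(\mu_0,\mu_1)=\min\Big\{2^{1/3}X,\ X+2a\sqrt{2^{2/3}-1}\Big\}.$$

Part (a) is gather-move-spread for arbitrary initial and final distributions: when $X\gg R$, nearly all the fluid travels as one drop for nearly all the time. In part (b), parallel motion is optimal exactly when

$$\frac X{2a}\le\frac{\sqrt{2^{2/3}-1}}{2^{1/3}-1}\approx2.95.$$

Beyond this threshold it is optimal for the drops to meet at the angle $2\arccos 2^{-1/3}\approx75^\circ$, travel together, and split. Neither number depends on $\kappa$, $\eta$, $\gamma$ or $\theta$.

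## Discussion

Under a slope bound, the dissipation metric proposed in ref. 1 is finite on a dry two-dimensional substrate and has minimizing protocols. At long range it is a branched transport metric. The concentration effect seen in the two-mode model thus survives in the continuum, where it becomes the concave drag law $m^{1/3}$.

These results concern ideal control. The activity is neither bounded nor affine in space, no contact angle is imposed, and the protocols use arbitrarily small droplets. Surface tension drops out because the activity can cancel it. Equation 7 therefore gives only a lower bound for slope-bounded, no-slip transport with restricted actuation, and it does not address the trade-off at finite capillary number found in ref. 1. We have not computed $\kappa$. Its value, and the gaits that approach it, remain open.

## Supporting Information

### S1. Preliminaries

Write $D(a,r)$ for a closed disc. Let $\beta_V(x)=V^{1/3}\beta(V^{-1/3}x)$, which has volume $V$. For $b\ge0$, put

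$$\mathcal L_b^2=\iint\frac{|q|^2}{(h+b)^3}.$$

We use five elementary facts.

**(a) Height.** A drop of slope at most 1 lies above the cone of slope 1 and height $h(x)$ centered at $x$. Hence

$$h(x)^3\le\frac3\pi\int_{D(x,h(x))}h\le\frac3\pi V. \tag{8}$$

An admissible protocol translating $\beta$ by $X$ therefore satisfies $|X|\le\iint|q|\le(3/\pi)^{1/3}\mathcal L$. This proves $\kappa\ge(\pi/3)^{1/3}$.

**(b) Scaling.** Multiplying $(h,q)$ by $p>0$ multiplies the length by $p^{-1/2}$. Passing to $(\lambda h(t,x/\lambda),\lambda^2q(t,x/\lambda))$ preserves the slope, multiplies the volume by $\lambda^3$, and multiplies the length by $\lambda^{3/2}$. Thus

$$d_c\big(\beta_V,\beta_V(\cdot-X)\big)\ge\kappa V^{1/6}|X|. \tag{9}$$

**(c) Combining protocols.** Protocols can be reversed in time. Adding a stationary drop does not increase $\mathcal L_b$. Protocols with $\mathcal L_b\le l_k$, run consecutively for durations proportional to $l_k$, give $\mathcal L_b\le\sum l_k$. If they are added together instead, and at most $N$ fluxes are nonzero at any point, then $\mathcal L_b^2\le N\sum l_k^2$.

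**(d) Local fluxes.** Let $g\in L^2$ have mean zero and be supported in a disc or square $U$. The Neumann problem and Poincaré's inequality give a field $q$, linear in $g$ and supported in $U$, with $\nabla\cdot q=g$ in $\mathbb R^2$ and $\|q\|_2\le C\operatorname{diam}(U)\|g\|_2$.

**(e) Compactness.** Consider protocols with common endpoints, bounded slopes and bounded $\mathcal L_{b_n}$. Suppose either that $b_n=0$, or that $b_n\to0$ and all supports lie in one disc. Then a subsequence converges to a protocol with the same endpoints, the same bounds on slope and support, and $\mathcal L\le\liminf\mathcal L_{b_n}$.

Indeed, $h_n$ is bounded, and $q_n$ is bounded in $L^1\cap L^2$. Testing the continuity equation with a mollifier and using the slope bound gives equicontinuity in time. Testing with a wide cutoff gives uniformly small tails. Along a subsequence, $h_n\to h$ locally uniformly and in $C([0,1];L^1)$, and $q_n\to q$ weakly in $L^2$. Weak lower semicontinuity gives $\mathcal L_b(h,q)\le\liminf\mathcal L_{b_n}(h_n,q_n)$ for each $b>0$. Now let $b\downarrow0$.

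### S2. Gathering a drop, and proof of Theorem 1

In this section $C,C_0,C_1\ge1$ are absolute constants, and $C_c$ depends only on $c$. Let

$$[m,r,a](x)=mr^{-2}\beta\big((x-a)/r\big)$$

be the cone of volume $m$, radius $r$ and center $a$. Cones of zero volume are omitted. For $b\ge0$ and $\Lambda\ge1$, consider the following statement.

> $H(b,\Lambda)$: whenever $|a|\le1$ and $\frac12\le r\le2$, there is a protocol from $[1,1,0]$ to $[1,r,a]$, supported in $D(0,10)$, whose slope and $\mathcal L_b$ are at most $\Lambda$.

Rescaling such a protocol gives a *move* from $[m,r,a]$ to $[m,r',a']$, for any $|a'-a|\le r$ and $r/2\le r'\le2r$. The move is supported in $D(a,10r)$. Provided that $b=0$ or $m/r^2\le\frac12$, it satisfies

$$\text{slope}\le\Lambda m/r^3,\qquad \mathcal L_{b/2}\le\Lambda r^3m^{-1/2}. \tag{10}$$

The next lemma adapts the dyadic irrigation construction of refs. 7 and 8 to drops of finite size.

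**Lemma 1.** *Assume $H(b,\Lambda)$ and let $0<c\le1$. Let $f$ be a drop of volume $V$ and slope $s\le1$, supported in a square $Q_0$ of side $R$, with $f\le cR$. If $b>0$, assume $V\le1/8$. Divide $Q_0$ into squares $Q$ of side $\ell_j=2^{-j}R$ and center $a_Q$, and put*

$$m_Q=\int_Q\min(f,c\ell_j),\qquad r_Q=(m_Q/c)^{1/3}\le\ell_j,$$

$$f^{(j)}=(f-c\ell_j)_++\sum_Q[m_Q,r_Q,a_Q].$$

*For each $J\ge0$ there is a protocol from $f$ to $f^{(J)}$, supported within distance $C_cV^{1/3}$ of $Q_0$, with*

$$\text{slope}\le s+C_0c\Lambda,\qquad \mathcal L_{b/2}\le C_c\Lambda\,2^{-J/3}RV^{1/6}.$$

*In particular, $f^{(0)}$ is a single cone determined by $V$, $c$ and $Q_0$.*

*Proof.* We first pass from $f^{(j+1)}$ to $f^{(j)}$. Put $\ell=\ell_j$ and

$$g=(f-c\ell/2)_+-(f-c\ell)_+.$$

Fix a square $Q$ of side $\ell$ with $m_Q>0$. Its four children $Q'$ satisfy $m_Q=\sum m_{Q'}+\int_Qg$. Let $p$ be the largest $m_{Q'}$, and let $r_*=(p/c)^{1/3}$. Set $\rho=r_Q$ if $g=0$ on $Q$, and $\rho=\ell$ otherwise. Then

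$$r_*\le r_Q\le\rho\le\ell,\qquad \rho^3\le C_c\,p. \tag{11}$$

In the first case, the last inequality follows from $m_Q\le4p$. In the second, $f>c\ell/2$ somewhere in $Q$. Hence $f\ge c\ell/4$ on a quarter disc in $Q$ of radius $c\ell/4$, which gives $4p\ge\pi c^3\ell^3/256$.

We carry out four stages, each simultaneously in all squares $Q$.

1. Translate the four child cones to $a_Q$. A cone of radius $r\le\ell/2$ needs at most $\ell/r$ moves. By Eq. 10, its journey has $\mathcal L_{b/2}^2\le\Lambda^2c^{-1}\ell^2r$.

2. Widen the heaviest cone from radius $r_*$ to $2\rho$. By Eq. 11 this takes at most $C_c$ moves, with $\mathcal L_{b/2}^2\le C_c\Lambda^2\rho^3$ in total.

3. Keep that cone fixed. Its height on $D(a_Q,\rho)$ is at least $p/(9\rho^2)$. Interpolate linearly from the sum of $g1_Q$ and the other three cones to $[m_Q-p,r_Q,a_Q]$. These two functions have equal integrals, are supported in $D(a_Q,\rho)$, and are bounded by $C\rho$. Fact (d) supplies a flux of $L^2$ norm at most $C\rho^3$. Its contribution to $\mathcal L_{b/2}^2$ is at most $C\rho^{12}/p^3\le C_c\rho^3$.

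4. Narrow the wide cone to radius $r_Q$, with the same bound as in stage 2. The two remaining cones add up to $[m_Q,r_Q,a_Q]$.

Every move starts from a cone with $m/r^3\le c$ and $m/r^2\le V^{1/3}$. So Eq. 10 applies, and each move has slope at most $c\Lambda$. Everything associated with $Q$ takes place within distance $20\rho$ of $Q$. Since $\rho\le\min(\ell,C_cV^{1/3})$, this gives the support bound and an absolute bound on overlaps.

Apart from the cones and their moves, the profile is always a convex combination of $(f-c\ell/2)_+$ and $(f-c\ell)_+$, because stage 3 is simultaneous. The total slope is therefore at most $s+C_0c\Lambda$.

By Eq. 11, $\rho^3\le C_c\ell^2m_Q^{1/3}$. Fact (c) and Hölder's inequality over the $4^j$ squares give

$$\mathcal L_{b/2}^2\le C_c\Lambda^2\ell_j^2\sum_Qm_Q^{1/3}\le C_c\Lambda^2\,4^{-j/3}R^2V^{1/3}.$$

These lengths are summable over $j\ge J$. During the passage from $f^{(j+1)}$ to $f^{(j)}$ we have $|h-f|\le C\Lambda\ell_j$. The concatenation of all these passages is therefore continuous at its initial time and starts at $f$. ∎

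**Lemma 2.** *$H(0,\Lambda_*)$ holds for some finite $\Lambda_*$.*

*Proof.* We claim that, for all $b>0$ and $\Lambda\ge1$,

$$H(b,\Lambda)\ \Longrightarrow\ H(b/2,\ \Lambda/2+C_1). \tag{12}$$

Fix $c=1/(2C_0)$. Let $P=[\alpha,4,0]$, where $\alpha>0$ is a small absolute constant. For $|a|\le1$, apply Lemma 1 to $P$, with $J=0$ and the square of side 10 centered at $a$. It joins $P$ to $p_a=[\alpha,(\alpha/c)^{1/3},a]$. If $\alpha$ is small enough, independently of $b$ and $\Lambda$, this protocol is supported in $D(0,10)$ and has

$$\text{slope}\le1+\Lambda/2,\qquad \mathcal L_{b/2}\le10C_c\alpha^{1/6}\Lambda\le\Lambda/4.$$

For small $\alpha$, the functions $F_0=[1,1,0]-p_0$ and $F_1=[1,r,a]-p_a$ are nonnegative for all $r\in[\frac12,2]$. They are supported in $D(0,3)$ and have slope at most 9. Follow the route

$$F_0+p_0\ \longrightarrow\ F_0+P\ \longrightarrow\ F_1+P\ \longrightarrow\ F_1+p_a.$$

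The first and last legs use the protocols just constructed, with $F_0$ or $F_1$ stationary. The middle leg is linear interpolation, with the flux from (d) in $D(0,3)$. Since $P\ge\alpha/100$ there, its length is bounded by an absolute constant. This proves Eq. 12.

Linear interpolation also gives $H(1,\Lambda_0)$ for some $\Lambda_0$. With $\Lambda_*=\max(\Lambda_0,2C_1)$, induction gives $H(2^{-k},\Lambda_*)$ for every $k$. Fact (e) completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $b=0$, $\Lambda=\Lambda_*$, $c=(1-s)/(C_0\Lambda_*)$, and a square of side $2R/c$ containing the disc. It joins $f$ and $g$ to the same cone by confined admissible protocols of length at most $C_sRV^{1/6}$. Fact (e) gives attainment. ∎

In particular, $\kappa<\infty$.

### S3. Only the weak limit of an endpoint matters

**Lemma 3.** *If $f_n,g_n$ are dilute sequences for the same measure $\mu$, with the same volumes $\varepsilon_n$, then $d_c(f_n,g_n)=o(\varepsilon_n^{1/6})$.*

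*Proof.* Let $s<1$ bound the slopes. Choose $c$ with $\max(s,3c)+C_0c\Lambda_*\le1$. Choose a square $Q_0$ containing all the supports, placed so that $\mu$ gives no mass to its dyadic grid lines. Fix $J$.

For large $n$, Eq. 8 gives $f_n,g_n\le c\ell_J$. Then $F=f_n^{(J)}$ and $G=g_n^{(J)}$ are sums of disjoint cones with the same centers and the same slope $3c/\pi$. The volumes of corresponding cones are $\int_Qf_n$ and $\int_Qg_n$, which differ by $o(\varepsilon_n)$.

Concentric cones of equal slope are ordered. Hence $(F-G)_+$ and $(G-F)_+$ have equal volumes $o(\varepsilon_n)$, and their slopes are at most $2c$. Gather both to one cone by Lemma 1, keeping $\min(F,G)$ stationary. The resulting protocol is admissible, so $d_c(F,G)=o(\varepsilon_n^{1/6})$. Applying Lemma 1 also to $f_n$ and $g_n$ gives

$$\limsup_n\varepsilon_n^{-1/6}d_c(f_n,g_n)\le C2^{-J/3},$$

with $C$ independent of $J$. Let $J\to\infty$. ∎

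### S4. The upper bound

Fix $\varepsilon_n\to0$. For compactly supported probability measures, define

$$\bar d(\mu,\nu)=\limsup_n\varepsilon_n^{-1/6}d_c(\mu*\beta_{\varepsilon_n},\nu*\beta_{\varepsilon_n}).$$

This is finite by Theorem 1 and obeys the triangle inequality. By Lemma 3, any other dilute sequences with these volumes give the same value. Also, $\bar d(\mu_k,\mu)\to0$ whenever $\mu_k\to\mu$ weakly with uniformly bounded supports, since otherwise a diagonal sequence would contradict Lemma 3.

Let $\mu=\sum p_i\delta_{x_i}$ and $\nu=\sum p_i\delta_{y_i}$ be finite sums with $p_i>0$. If the segments $[x_i,y_i]$ are disjoint, then

$$\bar d(\mu,\nu)^2\le\kappa^2\sum_ip_i^{1/3}|x_i-y_i|^2. \tag{13}$$

To see this, take a confined protocol that nearly attains Eq. 5. Rescale it to volume $p_i\varepsilon_n$, rotate it, and repeat it along the $i$th segment until the cone is within one step of $y_i$. For large $n$ these protocols have disjoint supports. Their sum is then admissible, their squared lengths add, and the endpoints are dilute sequences for $\mu$ and $\nu$.

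Without any disjointness assumption,

$$\bar d(\mu,\nu)\le\kappa\sum_ip_i^{-1/2}|x_i-y_i|. \tag{14}$$

For this, move the terms of $\sum p_i\beta_{\varepsilon_n}(\cdot-x_i)$ one at a time, using $p_i$ times an admissible protocol that translates $\beta_{\varepsilon_n}$. The total slope is at most $\sum p_i=1$. Fact (b) and the one-atom case of Eq. 13 bound the length.

We will use the *superposition principle* (ref. 13, Theorem 8.2.1). It states that every path $(\mu,v)$ admits a probability measure $\Pi$ on absolutely continuous curves $\omega$, satisfying $\dot\omega(t)=v_t(\omega(t))$ for almost every $t$, under which $\omega(t)$ has law $\mu_t$ for every $t$. The next proof also linearizes a concave cost, a standard device in branched transport (9, 14).

**Lemma 4.** *Let $(\mu,v)$ have finite cost. Let $\{E_i\}$ and $\{F_j\}$ be finite Borel partitions of the supports of $\mu_0$ and $\mu_1$. There are weights $p_{ij}$ and, for each positive weight, an integral curve $\omega_{ij}$ of $v$ from $E_i$ to $F_j$, such that*

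$$\mu'_t=\sum p_{ij}\delta_{\omega_{ij}(t)}\quad\text{satisfies}\quad\mathcal A(\mu',v)\le\mathcal A(\mu,v).$$

*The matrix $(p_{ij})$ is an extreme point of the set of nonnegative matrices with row sums $\mu_0(E_i)$ and column sums $\mu_1(F_j)$.*

*Proof.* The function $m_t(x)$ is upper semicontinuous, hence Borel. Put

$$Z(\omega)=\int_0^1\frac{|\dot\omega(t)|^2}{m_t(\omega(t))^{2/3}}\,dt,\qquad\text{so that}\quad\int Z\,d\Pi=\mathcal A(\mu,v).$$

Let $\Pi_{ij}$ be the probability that a curve runs from $E_i$ to $F_j$. When $\Pi_{ij}>0$, choose an integral curve $\omega_{ij}$ in this class for which $Z$ is at most the class mean.

Minimize $\sum p_{ij}Z(\omega_{ij})$ over nonnegative matrices that have the prescribed sums and vanish wherever $\Pi_{ij}$ does. This set is a face of the polytope in the statement, so an extreme minimizer exists. Comparison with $(\Pi_{ij})$ gives $\sum p_{ij}Z(\omega_{ij})\le\mathcal A(\mu,v)$.

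Each $Z(\omega_{ij})$ is finite. Thus, for almost every $t$, every moving atom of $\mu'_t$ is an atom of $\mu_t$. Their masses $m'$ and $m$ satisfy

$$m'^{1/3}\le\tfrac23m^{1/3}+\tfrac13m^{-2/3}m'.$$

Multiply by $|v|^2$, sum over these atoms and integrate in time. This gives

$$\mathcal A(\mu',v)\le\tfrac23\mathcal A(\mu,v)+\tfrac13\sum p_{ij}Z(\omega_{ij})\le\mathcal A(\mu,v).\qquad∎$$

Apply Lemma 4 to any finite-cost path with compactly supported endpoints. By Eq. 14, the function $t\mapsto\bar d(\mu'_0,\mu'_t)$ is absolutely continuous. For almost every $t$, Eq. 14 also shows that $\mu'_{t+\tau}$ is within $o(\tau)$ of the measure obtained by shifting each atom $x$ of $\mu'_t$ by $\tau v_t(x)$. For small $\tau$ the corresponding segments are disjoint. Equation 13 therefore bounds the derivative of this function by $\kappa\big(\sum_xm_t'^{1/3}|v_t|^2\big)^{1/2}$.

Integrating gives $\bar d(\mu'_0,\mu'_1)\le\kappa\mathcal A(\mu,v)^{1/2}$. Refine the partitions, use the weak continuity of $\bar d$, and take the infimum over paths:

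$$\bar d(\mu_0,\mu_1)\le\kappa\,\mathcal B(\mu_0,\mu_1). \tag{15}$$

### S5. Isolating one moving drop

**Lemma 5.** *Let $(h_n,q_n)$ be admissible protocols with volumes $\varepsilon_n\to0$ and lengths $O(\varepsilon_n^{1/6})$. Let $m>0$ and $u\in\mathbb R^2$. Suppose that $h_n(t)/\varepsilon_n\to m\delta_{tu}$ against each function in $C_c(\mathbb R^2)$, uniformly in $t$. Then*

$$\liminf_n\varepsilon_n^{-1/3}\int_0^1\!\!\int_{D(0,|u|+3)}\frac{|q_n|^2}{h_n^3}\ge\kappa^2m^{1/3}|u|^2.$$

*Proof.* We omit the index $n$ and write $e=|q|^2/h^3$. Constants are independent of $n$. Let $U=\{|u|+1\le|x|\le|u|+3\}$.

There are numbers $\lambda\to0$, with $\lambda\ge\varepsilon$, such that the volume within distance $\frac12$ of $U$ is at most $\lambda\varepsilon$ at all times. Equation 8 and the Cauchy–Schwarz inequality give

$$h^3\le\lambda\varepsilon\ \text{ on }U,\qquad \iint_U|q|\le C\lambda^{5/6}\varepsilon. \tag{16}$$

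*Choosing the cut.* Put $w=\varepsilon^{1/6}$. For $\rho\in[|u|+1,|u|+2]$, let $N=\{\rho<|x|<\rho+w\}$ and

$$\chi(x)=\min\{1,(\rho+w-|x|)_+/w\}.$$

For each fixed $x$,

$$\int1_N\,d\rho\le w,\qquad \int\frac{1_N}{\chi+\varepsilon}\,d\rho\le w\log(1+1/\varepsilon).$$

By averaging, we can choose $\rho$ so that

$$\iint_N|q|\le Cw\lambda^{5/6}\varepsilon,\qquad \iint_Ne\le Cw\varepsilon^{1/3},\qquad \iint_N\frac e{\chi+\varepsilon}=o(\varepsilon^{1/3}). \tag{17}$$

The function $\chi h$ has slope at most $1+\varepsilon^{1/6}$, and

$$\partial_t(\chi h)+\nabla\cdot(\chi q)=g,\qquad g:=q\cdot\nabla\chi.$$

Define the measure $S(E)=\int_0^1\!\int_E|g|$. By Eq. 17, $S(\mathbb R^2)=o(\varepsilon)$.

*Building reservoirs.* Fix $\alpha\in(0,1)$. Let $\ell_*$ be a power of two between $\frac12\lambda^{1/2}\varepsilon/w$ and $\lambda^{1/2}\varepsilon/w$. As in the Calderón–Zygmund decomposition, consider the dyadic squares $Q$, of side $\ell_Q$, that satisfy one of two conditions:

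- $\ell_Q=\ell_*$ and $Q$ meets $N$;
- $\ell_Q>\ell_*$ and $S(Q)>\alpha\ell_Q^3$.

There are finitely many such squares. Keep the maximal ones, which are disjoint and cover $N$. Their parents fail the second condition, and at most $Cw/\ell_*^2$ squares satisfy the first. Hence

$$S(Q)\le8\alpha\ell_Q^3,\qquad \sum_Q\ell_Q^3\le Cw\ell_*+\alpha^{-1}S(\mathbb R^2)=o(\varepsilon). \tag{18}$$

With $a_Q$ the center of $Q$, put

$$P=33\alpha\max_Q(2\ell_Q-|x-a_Q|)_+,\qquad \phi_Q=[1,\ell_Q/2,a_Q],$$

$$G_Q(t)=\int_0^t\!\!\int_Qg,\qquad \tilde h=\chi h+P-\sum_QG_Q(t)\phi_Q.$$

The term $G_Q\phi_Q$ is supported in $Q$. By Eq. 18, its size is at most $32\alpha\ell_Q$ and its slope is at most $64\alpha$. Since $P\ge33\alpha\ell_Q$ on $Q$,

$$\tilde h\ge\chi h+\alpha\ell_Q\quad\text{on }Q. \tag{19}$$

Thus $\tilde h-\chi h$ is nonnegative, and by Eq. 18 its volume is $o(\varepsilon)$. For large $n$, the slope of $\tilde h$ is at most $1+98\alpha$.

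*Correcting the flux.* We have

$$\partial_t\tilde h+\nabla\cdot(\chi q)=\sum_Q\big(g1_Q-\dot G_Q\phi_Q\big).$$

At almost every time, each summand has mean zero and $L^2$ norm at most $C\|g\|_{L^2(Q)}$. Fact (d) gives a field $k$, supported in the squares, such that $(\tilde h,\chi q+k)$ is a confined protocol and $\|k\|_{L^2(Q)}\le C\ell_Q\|g\|_{L^2(Q)}$.

By Eq. 16, $g^2\le\lambda\varepsilon w^{-2}e\,1_N$. Equations 17 and 19 then give

$$\iint\frac{|k|^2}{\tilde h^3}\le\frac{C}{\alpha^3\ell_*}\,\frac{\lambda\varepsilon}{w^2}\iint_Ne\le C\alpha^{-3}\lambda^{1/2}\varepsilon^{1/3}=o(\varepsilon^{1/3}).$$

For large $n$, Eq. 16 and $\lambda\ge\varepsilon$ give $\alpha\ell_*\ge\varepsilon h$ on $N$. There we have $\tilde h\ge(\chi+\varepsilon)h$, and so

$$\frac{|\chi q|^2}{\tilde h^3}\le\frac e{\chi+\varepsilon}.$$

On $D(0,\rho)$ we have $\tilde h\ge h$. By Eq. 17 and Minkowski's inequality, the new protocol has length

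$$\tilde{\mathcal L}\le\Big(\iint_{D(0,|u|+3)}e\Big)^{1/2}+o(\varepsilon^{1/6}).$$

*Comparing with $\kappa$.* Divide the new protocol by $1+99\alpha$. Its slope is now bounded by a constant less than 1, and its volume is

$$V=\frac{(m+o(1))\varepsilon}{1+99\alpha}.$$

Its endpoints are dilute sequences for $\delta_0$ and $\delta_u$. Lemma 3 and Eq. 9 give

$$\kappa V^{1/6}|u|\le(1+99\alpha)^{1/2}\tilde{\mathcal L}+o(\varepsilon^{1/6}).$$

Let $n\to\infty$ and then $\alpha\to0$. ∎

### S6. The lower bound, and proofs of Theorem 2 and Corollary 3

**Lemma 6.** *Let $(h_n,q_n)$ be admissible protocols with volumes $\varepsilon_n\to0$ and uniformly bounded initial supports. Suppose that $\varepsilon_n^{-1/3}\mathcal L(h_n,q_n)^2\to E<\infty$. Then, along a subsequence, $h_n(t)/\varepsilon_n\to\mu_t$ weakly for every $t$ and $q_n/\varepsilon_n\to v\mu$ in distributions, where $(\mu,v)$ is a path with $\kappa^2\mathcal A(\mu,v)\le E$.*

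*Proof.* Put $\mu^n_t=h_n(t)/\varepsilon_n$ and $e_n=\varepsilon_n^{-1/3}|q_n|^2/h_n^3$.

*Compactness.* Equation 8 gives $\int h_n^3\le\varepsilon_n^{5/3}$. For bounded 1-Lipschitz $\varphi$ and $s<t$, it follows that

$$\Big|\int\varphi\,d(\mu^n_t-\mu^n_s)\Big|\le\frac1{\varepsilon_n}\int_s^t\!\!\int|q_n|\le(t-s)^{1/2}\Big(\int_s^t\!\!\int e_n\Big)^{1/2}. \tag{20}$$

This gives tightness and equicontinuity. Pass to a subsequence along which:

- $\mu^n_t\to\mu_t$ in the bounded-Lipschitz metric, uniformly in $t$;
- $q_n/\varepsilon_n$ converges against $C_c$ functions to a measure $j$;
- $(\int e_n\,dx)\,dt$ converges weakly to a measure $\bar e$ on $[0,1]$ of mass $E$.

*Only atoms move.* Let $K_r(x)=\min\{1,(2-|x|/r)_+\}$. For fixed $r$ and large $n$, Eq. 8 gives $h_n^2\le(\varepsilon_nK_r*\mu^n_t)^{2/3}$. For a continuous compactly supported vector field $\Phi$, we obtain

$$\Big|\iint\Phi\cdot\frac{q_n}{\varepsilon_n}\Big|^2\le\Big(\iint e_n\Big)\iint(K_r*\mu^n_t)^{2/3}|\Phi|^2\,d\mu^n_t\,dt.$$

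As $n\to\infty$, $K_r*\mu^n_t$ converges uniformly. As $r\downarrow0$, $K_r*\mu_t$ decreases to $m_t$. Therefore

$$\Big|\int\Phi\cdot dj\Big|^2\le E\iint m_t^{2/3}|\Phi|^2\,d\mu_t\,dt.$$

By the Riesz representation theorem, $j=v\,\mu_t\,dt$ with $\mathcal A(\mu,v)\le E$. In particular, $(\mu,v)$ is a path and $v=0$ off the atoms.

*The sharp constant.* We use the blow-up method of Fonseca and Müller (15). Draw independent curves $\omega_1,\omega_2,\dots$ from the superposition measure $\Pi$ of $(\mu,v)$. For each fixed $t$, almost surely every atom of $\mu_t$ equals some $\omega_i(t)$. By Fubini's theorem, we can fix curves for which this holds for almost every $t$. Almost every $t_0\in(0,1)$ then has this property and the following three:

- $\bar e([t_0,t_0+\tau])/\tau$ tends to a finite limit $\bar e'(t_0)$ as $\tau\downarrow0$;
- each $\omega_i$ has derivative $v_{t_0}(\omega_i(t_0))$ at $t_0$;
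- $t_0$ is a Lebesgue point of each function $t\mapsto m_t(\omega_i(t))$.

Let $x_0=\omega_i(t_0)$ be an atom, with mass $m$ and velocity $u$. Let $\nu^\tau_t$ be the image of $\mu_{t_0+\tau t}$ under $x\mapsto(x-x_0)/\tau$. We claim that, as $\tau\downarrow0$,

$$\nu^\tau_t\to m\delta_{tu}\quad\text{against }C_c\text{ functions, uniformly in }t\in[0,1]. \tag{21}$$

Weak continuity of $\mu_t$ gives $\limsup_{\tau\to0}\sup_t\nu^\tau_t(K)\le m$ for every compact set $K$. On the other hand, $\nu^\tau_t$ assigns to the point $(\omega_i(t_0+\tau t)-x_0)/\tau=tu+o(1)$ a mass that tends to $m$ in $L^1(dt)$. So the convergence holds in $L^1(dt)$. For Lipschitz $\varphi\in C_c$, Eq. 20 and the finiteness of $\bar e'(t_0)$ show that the functions $t\mapsto\int\varphi\,d\nu^\tau_t$ are uniformly $\frac12$-Hölder. The convergence is therefore uniform, which proves Eq. 21.

Take $\tau_k\downarrow0$. Choose $n_k$ so large that $\varepsilon_{n_k}/\tau_k^3\to0$, that the bounded-Lipschitz distance from $\mu^{n_k}_t$ to $\mu_t$ is $o(\tau_k)$ uniformly in $t$, and that

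$$\int_{t_0}^{t_0+\tau_k}\!\!\int e_{n_k}\le\tau_k\big(\bar e'(t_0)+o(1)\big).$$

The rescaled protocols

$$\tau_k^{-1}(h_{n_k},q_{n_k})(t_0+\tau_kt,\ x_0+\tau_kx)$$

are admissible and have volumes $\tilde\varepsilon_k=\varepsilon_{n_k}/\tau_k^3$. Their squared lengths equal $\tilde\varepsilon_k^{1/3}\tau_k^{-1}\int_{t_0}^{t_0+\tau_k}\!\int e_{n_k}$. By Eq. 21 they satisfy the hypotheses of Lemma 5, whose conclusion reads

$$\liminf_k\frac1{\tau_k}\int_{t_0}^{t_0+\tau_k}\!\!\int_{D(x_0,(|u|+3)\tau_k)}e_{n_k}\ge\kappa^2m^{1/3}|u|^2.$$

The same $n_k$ serves every atom. For any finite set of atoms, these discs are eventually disjoint. Hence

$$\bar e'(t_0)\ge\kappa^2\sum_xm_{t_0}(x)^{1/3}|v_{t_0}(x)|^2.$$

Integrating in $t_0$ gives $E\ge\kappa^2\mathcal A(\mu,v)$. ∎

*Proof of Theorem 2.* The bounds on $\kappa$ were proved in S1 and S2. By Theorem 1, optimal protocols from $f_n$ to $g_n$ exist and have length $O(\varepsilon_n^{1/6})$. Apply Lemma 6 along a subsequence realizing the lower limit of their rescaled lengths. This gives

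$$\kappa\mathcal B(\mu_0,\mu_1)\le\liminf_n\varepsilon_n^{-1/6}d(f_n,g_n)<\infty.$$

Together with $d\le d_c$ and Eq. 15, this proves Eq. 6. For protocols of length $d(f_n,g_n)+o(\varepsilon_n^{1/6})$, Lemma 6 gives a limit path with $\mathcal A\le\mathcal B^2$, which is a minimizer. ∎

*Proof of Corollary 3.* (a) We have $\kappa\mathcal B=\bar d$, so $\mathcal B$ obeys the triangle inequality. By Theorem 1, each endpoint is within $CR$ of the Dirac mass at the center of its disc. Thus $\mathcal B\le X+CR$.

For a minimizing path, put $M=\int_0^1\max_xm_t(x)\,dt\le1$. The continuity equation and the inequalities of Cauchy–Schwarz and Jensen give

$$X-2R\le\int_0^1\sum_xm_t|v_t|\,dt\le\mathcal B\Big(\int_0^1\sum_xm_t^{5/3}\,dt\Big)^{1/2}\le\mathcal B\,M^{1/3}.$$

Both assertions follow.

(b) The extreme matrices in Lemma 4 are now half a permutation matrix. It therefore suffices to consider two curves $z\pm y$, each of mass $\frac12$. The cost density is $2^{2/3}(|\dot z|^2+|\dot y|^2)$ where $y\ne0$, and $|\dot z|^2$ where $y=0$. The quantity $\mathcal A^{1/2}$ is at least the time integral of the square root of this density, with equality when the density is constant.

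If $y$ never vanishes, this integral is at least $2^{1/3}X$, and parallel motion attains that value. Otherwise, consider the interval before the first zero of $y$ and the interval after the last. Each contributes at least

$$2^{1/3}\sqrt{a^2+|\Delta z|^2}\ge|\Delta z|+a\sqrt{2^{2/3}-1},$$

where $\Delta z$ is the displacement of $z$ over that interval. The middle interval contributes at least its own $|\Delta z|$. The total is therefore at least $X+2a\sqrt{2^{2/3}-1}$.

Straight segments attain this value if each outer interval has $|\Delta z|=a/\sqrt{2^{2/3}-1}$. They fit within the distance $X$ whenever this value is below $2^{1/3}X$. Each approaching drop then makes the angle $\arccos2^{-1/3}$ with the direction of transport. ∎

### S7. Realization by smooth activity

Let $(h,q)$ be a confined admissible protocol of finite length, written in physical units, and let $b>0$. Run it slightly faster, leaving short rests at both ends of the time interval. This increases the dissipation by a factor arbitrarily close to 1.

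Choose a nonnegative space-time mollifier $\psi$ so narrow that $h$ varies by at most $b$ over each averaging window. Put $h_b=h*\psi+b$. Then $h_b$ obeys the slope bound and is at least every value of $h$ in the corresponding window. By Jensen's inequality,

$$\frac{|q*\psi|^2}{h_b^3}\le\frac{|q|^2}{h^3}*\psi.$$

On a disc containing the mollified supports, solve the Neumann problem

$$\nabla\cdot(h_b^3\nabla\sigma)=-3\eta\,\partial_th_b$$

with $\sigma$ of mean zero. The flux $h_b^3\nabla\sigma/(3\eta)$ minimizes dissipation among all fluxes with that divergence and no normal component at the boundary. It therefore dissipates no more than $q*\psi$.

The smooth activity $\zeta=(\sigma-\gamma\Delta h_b)/h_b$ makes $h_b$ a classical solution of Eq. 1. Letting $b$ and the rest periods tend to zero gives the approximation stated in the main text. The activity need not stay bounded in this limit.

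## References

1. S Shankar, V Raju, L Mahadevan, Optimal transport and control of active drops. *Proc. Natl. Acad. Sci. U.S.A.* **119**, e2121985119 (2022). arXiv:2112.05676.
2. JD Benamou, Y Brenier, A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* **84**, 375–393 (2000).
3. J Dolbeault, B Nazaret, G Savaré, A new class of transport distances between measures. *Calc. Var. Partial Differ. Equ.* **34**, 193–231 (2009).
4. G Fu, H Ji, W Pazner, W Li, Mean field control of droplet dynamics with high order finite element computations. arXiv:2402.05923 (2024).
5. C Huh, LE Scriven, Hydrodynamic model of steady movement of a solid/liquid/fluid contact line. *J. Colloid Interface Sci.* **35**, 85–101 (1971).
6. H Knüpfer, FB Roodenburg, JJL Velázquez, Contact-line pinning for a class of weak solutions to the thin-film equation in the no-slip regime. arXiv:2612.19962 (2026).
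7. Q Xia, Optimal paths related to transport problems. *Commun. Contemp. Math.* **5**, 251–279 (2003).
8. F Maddalena, S Solimini, JM Morel, A variational model of irrigation patterns. *Interfaces Free Bound.* **5**, 391–415 (2003).
9. M Bernot, V Caselles, JM Morel, *Optimal Transportation Networks*. Lecture Notes in Mathematics 1955 (Springer, 2009).
10. L Brasco, G Buttazzo, F Santambrogio, A Benamou–Brenier approach to branched transport. *SIAM J. Math. Anal.* **43**, 1023–1040 (2011).
11. E Oudet, F Santambrogio, A Modica–Mortola approximation for branched transport and applications. *Arch. Ration. Mech. Anal.* **201**, 115–142 (2011).
12. S Conti, M Goldman, F Otto, S Serfaty, A branched transport limit of the Ginzburg–Landau functional. *J. Éc. Polytech. Math.* **5**, 317–375 (2018).
13. L Ambrosio, N Gigli, G Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, 2008).
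14. F Santambrogio, Optimal channel networks, landscape function and branched transport. *Interfaces Free Bound.* **9**, 149–169 (2007).
15. I Fonseca, S Müller, Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM J. Math. Anal.* **23**, 1081–1098 (1992).
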